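\documentclass[11pt]{article}
\usepackage{natbib}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{enumerate}
\usepackage{fullpage}
\usepackage{hyperref}

\newcommand{\1}{{\bm 1}}
\newcommand{\x}{{\bf x}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Bin}{\mathrm{Bin}}
\newcommand{\Maj}{\mathrm{Maj}}
\newcommand{\sign}{\mathrm{sign}}
\newcommand{\half}{\tfrac{1}{2}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{Online Boosting at the Effective Edge}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A weak online learner with edge $\gamma$ and excess loss $S$ makes at most $(\half-\gamma)n+S$ mistakes in $n$ rounds, with probability $1-\delta$. The known algorithm for boosting such a learner is optimal up to logarithmic factors when $S\ge\ln(1/\delta)/\gamma$. We remove both this restriction and the logarithmic factors. The cost of boosting is governed by the \emph{effective edge} $\Gamma$, the edge of the worst biased coin that satisfies the same guarantee. For $\delta\le\frac14$ it has order $\min\{1,\gamma+\ln(1/\delta)/(S+1)\}$, so boosting is possible even when $\gamma=0$. Our first algorithm shows that the optimal error rate with $N$ copies of the learner is exactly the error of a majority vote of $N$ such coins. Our second algorithm reaches error rate $\epsilon$ with $O(\Gamma^{-2}\ln\frac1\epsilon)$ copies and excess loss $O((S+1)/\Gamma+\ln\frac1\delta)$. Lower bounds match both quantities up to absolute constants whenever $S\ge1$ and $\Gamma\le\frac13$.
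\end{abstract}

\section{Introduction}

An online boosting algorithm runs several copies of an inaccurate online learner and combines them into an accurate one. This paper asks how many copies it needs, and how many mistakes it must make before it becomes accurate.

The first guarantees for adversarial data are due to \citet{ChenLiLu12}. The closest work to ours is that of \citet{BKL15}, who introduced the model used here. They assume that the weak learner makes at most $(\half-\gamma)n+S$ mistakes in $n$ rounds, with probability $1-\delta$. Their algorithm, Online BBM, uses $O(\gamma^{-2}\ln\frac1\epsilon)$ copies and makes $\epsilon T+\tilde O(S/\gamma+1/\gamma^2)$ mistakes in $T$ rounds. They prove that this is optimal, up to logarithmic factors in the additive term, provided that $S\ge\ln(1/\delta)/\gamma$.

Later papers treat multiclass labels \citep{JungGoTe17}, adaptive boosting with near-optimal sample complexity \citep{FosterKaLuMoSr18}, and the agnostic setting \citep{BrukhimChHaMo20}. \citet{NoarovRo26} obtain sample complexity $\tilde O(1/(\epsilon\gamma^2))$ from a single copy of a stronger oracle, one with real-valued outputs and a second-order regret bound. To our knowledge, Online BBM still has the best bounds in the original model.

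We show that the right parameter for this model depends on $S$ and $\delta$ as well as on $\gamma$. Among the learners that err independently with a fixed probability, take the worst one that satisfies the guarantee, and call its edge $\Gamma$. Then \emph{every} learner satisfying the guarantee can be boosted as well as this one. This improves the main theorem of \citet{BKL15} in three ways (see Table~\ref{tab:results}):
\begin{enumerate}
\item The edge $\gamma$ is replaced by $\Gamma\ge\gamma$, which can be much larger. For example, take $S=\gamma^{-1/2}$ and constant $\delta$. The number of copies falls from $\gamma^{-2}\ln\frac1\epsilon$ to $\gamma^{-1}\ln\frac1\epsilon$, and the additive term from $\gamma^{-2}$ to $\gamma^{-1}$. For $\gamma=0$, where the earlier theorem gives nothing, $O((S+1)^2\ln\frac1\epsilon)$ copies suffice.
\item The optimal error rate is determined exactly, for every number of copies and all $\gamma,S,\delta$.
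\item The additive term is determined up to an absolute constant. No logarithmic factor and no $1/\gamma^2$ term remain, and $\delta$ may be as large as $\frac14$.
\end{enumerate}

\begin{table}[t]
\caption{Bounds for error rate $\epsilon\le\frac18$, when $\delta\le\frac14$, $S\ge1$ and $\Gamma\le\frac13$. Here $\Gamma=\Theta(\gamma+\ln(1/\delta)/S)$, and $N^*$ is the least $N$ for which a majority of $N$ coins with edge $\Gamma$ errs with probability below $\epsilon$. The first row needs $\gamma>0$ and a $\delta$ small enough for a union bound.}
\label{tab:results}
\begin{center}
\begin{tabular}{|l|c|c|}
\hline
 & Copies & Excess loss\\
\hline
Online BBM \citep{BKL15} & $O(\gamma^{-2}\ln\frac1\epsilon)$ & $\tilde O(S/\gamma+1/\gamma^2)$\\
\hline
Paced BBM (Section~\ref{sec:paced}) & $N^*$ & finite\\
\hline
BlockBoost (Section~\ref{sec:block}) & $O(\Gamma^{-2}\ln\frac1\epsilon)$ & $O(S/\Gamma)$\\
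\hline
Lower bounds (Section~\ref{sec:lower}) & $\Omega(\Gamma^{-2}\ln\frac1\epsilon)$ & $\Omega(S/\Gamma)$\\
\hline
\end{tabular}
\end{center}
\end{table}

Like Online BBM, our algorithms take the parameters of the weak learner as input. Unlike it, the two in the table occasionally reset a copy to its initial state, which our lower bounds also allow. Section~\ref{sec:loo} gives a third algorithm that never resets a copy and still improves both terms in the bound for Online BBM.

Two ideas produce the larger edge. The first is \emph{pacing}. A learner that is close to violating its guarantee has to predict well, so we train it slowly while it is in such a state. The second is \emph{tilting}. We train the learner slightly more often on its mistakes than on its correct predictions. The guarantee does not cover this kind of selection, but a small failure probability pays for it through a change of measure. Tail bounds are transferred in a similar way in adaptive data analysis \citep{DworkEtAl15}.

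The remaining tools are known. We use the binomial potentials of \citet{Freund95} and \citet{Schapire01} in the online form given by \citet{BKL15}. We also use their logistic weights, with a margin shift as in \citet{Servedio03}. Votes are scaled by the method of \citet{Cover65}; see \citet{KapralovPa11} for related strategies that limit losses. Section~\ref{sec:loo} uses the Stein equation of the binomial distribution \citep{Stein86,Ehm91}. Stein's method has also been applied to online linear optimization \citep{ZhangRa26}.

\section{Setup and Assumptions}\label{sec:setup}

Examples $(\x,y)$ come from a fixed admissible subset of $\mathcal X\times\{-1,1\}$, such as the graph of an unknown target function. In each round an adversary picks an example and decides whether the round is a \emph{training round}. It may use everything that happened in earlier rounds. The learner sees only $\x$ and predicts a label. In a training round it is then given $y$.

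Let $\gamma\in[0,\half)$, $S\ge0$ and $\delta\in(0,1)$. The learner is a \emph{weak online learner} with these parameters if, for every adversary and every $n$,
\begin{equation}\label{eq:wl}
\Pr\big[\text{more than }(\half-\gamma)n+S\text{ mistakes in the first $n$ training rounds}\big]\le\delta .
\end{equation}
An adversary can always append rounds, so the bound also holds when fewer than $n$ training rounds occur.

A \emph{booster} has black-box access to $N$ copies of the learner, with independent randomness. In round $t$ an adaptive adversary picks $(\x_t,y_t)$. The booster queries each copy at most once on $\x_t$, predicts $\hat y_t$, and sees $y_t$. It may then pass the example, once, to any of the copies, and it may reset any copy with fresh randomness. Let $M_T$ be its number of mistakes in the first $T$ rounds.

The booster has \emph{error rate} $\epsilon$, \emph{excess loss} $B$ and \emph{confidence} $1-\beta$ if
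\[\Pr[M_T\le\epsilon T+B]\ge1-\beta\]
for every weak learner with the given parameters, every adversary and every $T$. Its \emph{sample complexity} is the number of rounds after which $M_T\le2\epsilon T$ holds with this confidence. This is at most $B/\epsilon$.

A \emph{$q$-coin} is a learner that errs on each query independently with probability $q$. Let $q^*$ be the largest $q\in[0,\half]$ for which the $q$-coin satisfies \eqref{eq:wl}, that is,
\[
q^*=\max\big\{q\in[0,\half]:\ \Pr[\Bin(n,q)>(\half-\gamma)n+S]\le\delta\ \text{ for all }n\big\}.
\]
The \emph{effective edge} is $\Gamma=\half-q^*$. The law of large numbers gives $\Gamma\ge\gamma$. The error of a majority vote of $N$ coins is
\[\Maj_N(q)=\Pr[\Bin(N,q)>N/2]+\half\Pr[\Bin(N,q)=N/2].\]

Our main result follows. All constants hidden in $O$, $\Omega$ and $\Theta$ are absolute.

\begin{theorem}\label{thm:main}
Let $\Gamma$ be the effective edge of $(\gamma,S,\delta)$.
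\begin{enumerate}[(a)]
\item With $N$ copies, every error rate above $\Maj_N(\half-\Gamma)$ is achievable with finite excess loss, at any confidence below $1$. No error rate below $\Maj_N(\half-\Gamma)$ is achievable with finite excess loss and positive confidence.
\item If $\delta\le\frac14$, then
\[\Gamma=\Theta\Big(\min\Big\{1,\ \gamma+\frac{\ln(1/\delta)}{S+1}\Big\}\Big).\]
For every $\epsilon\in(0,\frac18]$ there is then a booster with $O(\Gamma^{-2}\ln\frac1\epsilon)$ copies, error rate $\epsilon$, confidence $1-\delta$ and excess loss $O\big(\frac{S+1}{\Gamma}+\ln\frac1\delta\big)$.
\item If moreover $S\ge1$ and $\Gamma\le\frac13$, this booster has excess loss $O(S/\Gamma)$ and sample complexity $O(S/(\epsilon\Gamma))$. Its number of copies, excess loss and sample complexity are all optimal up to constant factors.
\end{enumerate}
\end{theorem}

The upper bounds hold for all $T$ simultaneously, although each algorithm uses \eqref{eq:wl} for just one value of $n$.

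We repeatedly use Ville's inequality: a nonnegative supermartingale that starts at $1$ ever reaches $1/\beta$ with probability at most $\beta$. It gives the following standard estimate for sampling, proved in Appendix~\ref{app:sampling}.

\begin{lemma}\label{lem:sampling}
Let $(p_j,\xi_j,b_j)_{j\ge1}$ be random, with $p_j\in[0,1]$ and $|\xi_j|\le1$. Suppose that $b_j$ is Bernoulli with mean $p_j$, given $p_j$, $\xi_j$ and all earlier terms. For $\zeta\in(0,1]$, with probability at least $1-\beta$, every prefix of the sequence satisfies
\[\sum_jp_j(\xi_j-\zeta)\le\sum_jb_j\xi_j+\frac{\ln(1/\beta)}{\zeta}.\]
\end{lemma}

\subsection{Discussion of the Weak Learning Assumption}

Condition \eqref{eq:wl} is the assumption of \citet{BKL15}, with the untrained queries made explicit. Their analysis also applies the guarantee to the examples passed to a copy, under an adaptive adversary, while the copy is queried on all examples. Often the distinction is empty. Suppose that the learner draws each prediction with fresh randomness, from a distribution determined by $\x$ and its earlier training rounds. Then an adversary can simulate the untrained queries by itself.

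The decision to train a copy may depend on $y_t$ and on the current predictions of the \emph{other} copies, since an adversary can simulate those copies. It may not depend on the current prediction of the copy itself. We call a training rule \emph{legitimate} if it respects this restriction. Condition \eqref{eq:wl} applies under every legitimate rule, and it applies to a reset copy conditionally on the history before the reset.

The effective edge cannot be obtained by applying the earlier theorem with better parameters. Consider a learner that guesses at random, except that it answers correctly whenever a mistake would violate the bound $n/2+S$. It satisfies \eqref{eq:wl} with $\gamma=0$. Its surplus of correct predictions is a reflected random walk and grows like $\sqrt n$. So it has no positive edge, whatever finite excess loss is allowed.

\section{An Algorithm with the Optimal Error Rate}\label{sec:paced}

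Here we prove the upper bound in Theorem~\ref{thm:main}(a). If $q^*=\half$, random guessing suffices. Otherwise fix $q\in(q^*,\half)$. We first make one copy behave like a $q$-coin, and then combine $N$ such copies.

\subsection{Pacing a Weak Learner}

Since $q>q^*$, there is an $n$ such that
\[\delta':=\Pr[\Bin(n,q)>m]>\delta,\qquad\text{where } m=\lfloor(\half-\gamma)n+S\rfloor .\]
Put $\kappa=(\delta'-\delta)/n$. A copy is in \emph{state} $(k,j)$ if, since its last reset, it has had $k$ training rounds and erred in $j$ of them. Define
\begin{align*}
h(k,j)&=\Pr[j+\Bin(n-k,q)>m]+\kappa(j-qk),\\
\pi(k,j)&=h(k+1,j+1)-h(k+1,j)=\Pr[\Bin(n-k-1,q)=m-j]+\kappa\qquad(k<n).
\end{align*}
Then $\kappa\le\pi\le2$. We have $h(k,j)=q\,h(k+1,j+1)+(1-q)\,h(k+1,j)$, and therefore
\begin{equation}\label{eq:increment}
h(k+1,j+e)-h(k,j)=\pi(k,j)(e-q)\qquad\text{for }e\in\{0,1\}.
\end{equation}
Since $h(0,0)=\delta'$ and $\kappa n=\delta'-\delta$, we also have
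\begin{equation}\label{eq:terminal}
h(k,j)-h(0,0)\le1,\qquad h(n,j)-h(0,0)\le\1\{j>m\}-\delta .
\end{equation}

A \emph{paced copy} receives a weight $w_t\in[0,1]$ in each round. In state $(k,j)$ it is trained with probability $w_t\kappa/\pi(k,j)$, and it is reset when $k$ reaches $n$. Training is thus slowest in the states where the next prediction matters most for the guarantee. Let $e_t$ indicate that the copy errs in round $t$, whether or not it is trained.

\begin{lemma}\label{lem:paced}
Suppose that $w_t$ is chosen without looking at the copy's prediction in round $t$. For $\zeta\in(0,1]$, with probability at least $1-\beta$, for all $T$,
\[\kappa\sum_{t=1}^Tw_t(e_t-q)\le3\zeta T+1+\frac3\zeta\ln\frac2\beta .\]
\end{lemma}
\begin{proof}
Let $\pi_t$ be the value of $\pi$ at the start of round $t$, and let $b_t$ indicate training. Apply Lemma~\ref{lem:sampling} with $p_t=w_t\kappa/\pi_t$ and $\xi_t=\pi_t(e_t-q)/2$. With probability at least $1-\beta/2$, for all $T$,
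\[\kappa\sum_{t\le T}w_t(e_t-q)\le\sum_{t\le T}b_t\pi_t(e_t-q)+2\zeta T+\frac2\zeta\ln\frac2\beta .\]
Call the period between consecutive resets a run. Let $\Lambda_r$ indicate that run $r$ is completed with more than $m$ training mistakes. By \eqref{eq:increment}, the sum on the right telescopes within each run. By \eqref{eq:terminal} it is at most $1+\sum_{r\le K}(\Lambda_r-\delta)$, where $K\le T$ is the number of completed runs.

The training rule is legitimate, so $\Lambda_r$ has mean at most $\delta$ given the history before run $r$. By Hoeffding's lemma, $\exp(\zeta\sum_{r\le K}(\Lambda_r-\delta-\zeta))$ is a supermartingale in $K$. Hence, with probability at least $1-\beta/2$, we have $\sum_{r\le K}(\Lambda_r-\delta)\le\zeta K+\frac1\zeta\ln\frac2\beta$ for all $K$. Adding the two bounds gives the claim.
\end{proof}

\subsection{Paced Boost-By-Majority}

Algorithm~\ref{alg:paced} gives the boost-by-majority weights to $N$ paced copies.

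\begin{algorithm}[ht]
\caption{Paced BBM ($N$ odd)}
\label{alg:paced}
\begin{algorithmic}[1]
\FOR{$t=1,2,\ldots$}
\STATE Query the copies on $\x_t$, predict their majority vote, and receive $y_t$.
\STATE Let $e_t^i$ indicate that copy $i$ erred, and let $j_t^i=e_t^1+\dots+e_t^i$, with $j_t^0=0$.
\STATE For each $i$, give paced copy $i$ the weight $w_t^i=\Pr[\Bin(N-i,q)=\frac{N-1}2-j_t^{i-1}]$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:paced}
For $\zeta\in(0,1]$, with probability at least $1-\beta$, Paced BBM satisfies, for all $T$,
\[M_T\le\Big(\Maj_N(q)+\frac{3N\zeta}\kappa\Big)T+\frac N\kappa\Big(1+\frac3\zeta\ln\frac{2N}\beta\Big).\]
\end{theorem}
\begin{proof}
Let $\Psi_i(j)=\Pr[j+\Bin(N-i,q)>N/2]$. As in \eqref{eq:increment}, we have $\Psi_i(j_t^i)-\Psi_{i-1}(j_t^{i-1})=w_t^i(e_t^i-q)$. Summing over $i$ gives
\[\1\{\hat y_t\ne y_t\}-\Maj_N(q)=\sum_{i=1}^Nw_t^i(e_t^i-q).\]
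The weight $w_t^i$ does not use the current prediction of copy $i$. Sum over $t$, and apply Lemma~\ref{lem:paced} to each copy with failure probability $\beta/N$.
\end{proof}

Given $\epsilon>\Maj_N(q^*)$, choose $q>q^*$ with $\Maj_N(q)<\epsilon$, and then choose $\zeta$ small enough. This achieves error rate $\epsilon$ for odd $N$. For even $N$, breaking ties at random is equivalent to discarding a random voter. Hence $\Maj_N=\Maj_{N-1}$, and $N-1$ copies suffice.

\section{An Algorithm with the Optimal Excess Loss}\label{sec:block}

The excess loss of Paced BBM can be large, because $\kappa$ can be small. We now accept a constant factor in the number of copies in exchange for the optimal excess loss. We make no attempt to optimize constants. Throughout Sections~\ref{sec:blocks} and~\ref{sec:booster}, assume $\delta\le\frac14$ and write
\[s=S+1,\qquad\ell=\min\{\ln\tfrac1\delta,\ s\},\qquad G=\gamma+\ell/s,\qquad\rho=\min\{\tfrac14,\ e^{-\ell/576}\}.\]
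Then $\ell\ge1$, $G\le\frac32$, $\delta\le\rho$, and $G=\Theta(\min\{1,\gamma+\ln(1/\delta)/s\})$. Let $R_n$ denote a sum of $n$ independent uniform signs.

\subsection{From a Weak Learner to a Voter}\label{sec:blocks}

We place a procedure between the booster and a copy. The procedure predicts in every round. Some rounds are \emph{offered} to it, by a decision that does not use its current prediction. It may pass an offered example to its copy. A \emph{block} consists of $n$ offered rounds, starting from a fresh copy. The \emph{score} of a block is the sum, over its offered rounds, of the label times the procedure's prediction.

\begin{lemma}\label{lem:block}
There are a block length $n$, reals $a$ and $d$ with $0<d\le\min\{2s,n\}$, and a procedure, such that:
\begin{enumerate}[(i)]
\item against any adversary, the block is completed with score $X<a$ with probability at most $\rho$;
\item $\Pr[R_n>a-d]\le\frac58$;
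\item $d/n=\Omega(G)$ and $n=O(s/G)$.
\end{enumerate}
\end{lemma}
\begin{proof}
By appending rounds, we may assume that the block is completed. The second claim in (iii) follows from the first and $d\le2s$. In Cases 1 and 2 the procedure follows its copy and passes every offered example. Then \eqref{eq:wl} gives $X\ge2\gamma n-2S$ with probability at least $1-\delta$.

\emph{Case 1: $\gamma\ge\ell/s$.} Take $n=\lceil2s/\gamma\rceil\le3s/\gamma$ and $a=d=2s$. We have $2\gamma n-2S\ge a$, $\Pr[R_n>0]\le\half$, and $d/n\ge2\gamma/3\ge G/3$.

\emph{Case 2: $\gamma<\ell/s$ and $\ell<800$.} Take $n=\lceil576s^2\rceil$, $a=-2s$ and $d=s$. Item (i) holds since $2\gamma n-2S\ge a$. The variable $R_n$ takes at most $3s$ values in $(-3s,0]$, each with probability at most $1/\sqrt n$. So $\Pr[R_n>-3s]\le\half+\frac18$. Finally, $d/n\ge1/(577s)$ and $G\le1600/s$.

\emph{Case 3: $\gamma<\ell/s$ and $\ell\ge800$.} Take
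\[\lambda=\frac{\ell}{104s},\qquad k=\lceil12s/\lambda\rceil,\qquad n=4k,\qquad a=d=2s .\]
Then $12s\le\lambda k\le13s$, which gives $\lambda^2n\le\ell/2$ and $\lambda^2k\ge\ell/9$. Item (ii) holds by symmetry, and $d/n\ge\lambda/26=\Omega(G)$.

The procedure is \emph{active} until it has passed $k$ examples. While active it follows its copy, and afterwards it predicts uniform random signs. Let $z_j$ be the label times the prediction in the $j$th offered round. If the procedure is active in that round, it passes the example with probability $(1-\lambda z_j)/2$. Let $b_j$ indicate a pass, and put $\sigma_j=2b_j-1$.

This training rule is not legitimate, so we compare it with one that is. Fix the adversary, and let $Q$ be the law of the interaction. Let $P$ be its law when the bits $b_j$ of the active rounds are fair instead. Let $E$ be the event that $k$ examples are passed and $\sum_jb_jz_j<-2S$. Under $P$, each $b_j$ can be drawn before the prediction, so \eqref{eq:wl} at horizon $k$ gives $P(E)\le\delta\le e^{-\ell}$. The likelihood ratio is
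\[\frac{dQ}{dP}=\prod_{j\text{ active}}(1-\lambda\sigma_jz_j).\]
Under $P$, each factor has conditional second moment $1+\lambda^2$. By Cauchy--Schwarz,
\[Q(E)\le\sqrt{P(E)(1+\lambda^2)^n}\le e^{-\ell/4}.\]

From now on we work under $Q$. Each active offered round is passed with conditional probability at least $\frac38$. So fewer than $k=n/4$ examples are passed with probability at most $e^{-n/32}\le e^{-\ell/8}$, by Hoeffding's inequality and $k\ge\ell$.

Put $U_j=-\sigma_jz_j-\lambda$ in active rounds and $U_j=z_j$ in the others. In an active round, $\E[\sigma_j\mid z_j,\text{past}]=-\lambda z_j$. Thus the $U_j$ are martingale differences, each confined to a predictable interval of length $2$. By the Azuma--Hoeffding inequality,
\[Q\Big(\sum_jU_j<-\lambda k/2\Big)\le e^{-\lambda^2k/32}\le e^{-\ell/288}.\]

In an active round, $z_j=2b_jz_j+\lambda+U_j$. Outside the three events just bounded there are at least $k$ active offered rounds, and
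\[X\ge-4S+\lambda k-\lambda k/2\ge6s-4S\ge a.\]
The total failure probability is at most $3e^{-\ell/288}$. This is at most $\rho$, because $e^{-\ell/576}\le\frac14$.
\end{proof}

A failed block could have score as low as $-n$. To limit the damage we scale the predictions, following \citet{Cover65}. Define
\[F(x)=\min\{d,\max\{0,x-a+d\}\},\qquad F_j(x)=\E F(x+R_{n-j})\quad(0\le j\le n).\]
A \emph{voter} runs the procedure of Lemma~\ref{lem:block} block after block, resetting its copy in between. Suppose that the current block has had $j$ offered rounds and has score $X_j$. The voter's \emph{vote} is then the procedure's prediction multiplied by
\[\alpha=\half\big(F_{j+1}(X_j+1)-F_{j+1}(X_j-1)\big).\]
Since $F$ is nondecreasing and $1$-Lipschitz, $\alpha\in[0,1]$. Let $r_t\in[-1,1]$ be $y_t$ times the vote in round $t$. Put
\[\mu=\frac{d}{16n}=\Omega(G),\qquad\theta=\tfrac18\ln\tfrac1\rho=\Omega(\ell).\]

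\begin{lemma}\label{lem:voter}
Against any adversary, there is a random variable $Y\ge0$ with $\Pr[Y\ge x]\le e^{-\theta x}$ for all $x\ge0$, such that for all $T$,
\[\sum_{t\le T,\ t\text{ offered}}(\mu-r_t)\le d(1+Y).\]
\end{lemma}
\begin{proof}
We have $F_j(x)=\half(F_{j+1}(x+1)+F_{j+1}(x-1))$. So in an offered round, $r_t=F_{j+1}(X_{j+1})-F_j(X_j)$. Lemma~\ref{lem:block}(ii) gives $F_0(0)\le\frac58d$. Consequently the $r_t$ sum to at least $-\frac58d$ over any initial part of a block. They sum to at least $\frac38d$ over a complete block with score at least $a$.

Call a complete block with score below $a$ bad, and let $D_K$ be the number of bad blocks among the first $K$. If $K$ blocks are complete at time $T$, the sum in the lemma is at most
\[d\Big(\frac{K+1}{16}-\frac{3K}8+D_K+\frac58\Big)\le d\Big(1+D_K-\frac{5K}{16}\Big).\]
Set $Y=\sup_{K\ge0}(D_K-5K/16)$. Each block is bad with conditional probability at most $\rho\le\frac14$, and
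\[1+\rho(e^\theta-1)\le1+\theta\rho e^\theta=1+\theta\rho^{7/8}\le e^{5\theta/16}.\]
Hence $e^{\theta(D_K-5K/16)}$ is a supermartingale, and Ville's inequality gives the tail bound.
\end{proof}

The same lemma identifies the order of the effective edge.

\begin{lemma}\label{lem:edge}
We have $\mu/2\le\Gamma\le G$. In particular, $\Gamma=\Theta(G)$.
\end{lemma}
\begin{proof}
Run a voter on the $q^*$-coin and offer every round. The conditional mean of $r_t$ is at most $2\Gamma$, so $\limsup\frac1T\sum_{t\le T}r_t\le2\Gamma$ almost surely. By Lemma~\ref{lem:voter}, the limit inferior is at least $\mu$. This is the first inequality.

If $S<1$ or $\ln\frac1\delta>s$, then $G\ge\half\ge\Gamma$. Otherwise let $g=\ln(1/\delta)/(8S)$, so that $g\le\ell/s$. If $q=\half-\gamma-g$ is nonnegative, Hoeffding's inequality gives, for all $n$,
\[\Pr[\Bin(n,q)>(\half-\gamma)n+S]\le e^{-2(gn+S)^2/n}\le e^{-8gS}=\delta,\]
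so $q^*\ge q$. The inequality $q^*\ge q$ is trivial if $q<0$. Therefore $\Gamma\le\gamma+g\le G$.
\end{proof}

\subsection{Combining the Voters}\label{sec:booster}

Algorithm~\ref{alg:block} combines $N$ voters using logistic weights.

\begin{algorithm}[ht]
\caption{BlockBoost}
\label{alg:block}
\begin{algorithmic}[1]
\STATE Set $N=\lceil128\mu^{-2}\ln\frac1\epsilon\rceil$, $\eta=\mu/16$ and $u=\mu^2N/128$.
\FOR{$t=1,2,\ldots$}
\STATE Collect the votes $v_t^1,\dots,v_t^N$ on $\x_t$, predict $\hat y_t=\sign(\sum_iv_t^i)$, and receive $y_t$.
\STATE Set $u_t^0=u$.
\FOR{$i=1$ {\bfseries to} $N$}
\STATE Offer the round to voter $i$ with probability $w_t^i=1/(1+\exp(u_t^{i-1}))$.
\STATE Set $r_t^i=y_tv_t^i$ and $u_t^i=u_t^{i-1}+\eta(r_t^i-\mu/4)$.
\ENDFOR
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:block}
Let $\epsilon\in(0,\frac18]$. BlockBoost uses $O(G^{-2}\ln\frac1\epsilon)$ copies. For every $\beta\in(0,1)$, with probability at least $1-\beta$, for all $T$,
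\[M_T\le\epsilon T+O\Big(\frac sG\Big(1+\frac{\ln(1/\beta)}\ell\Big)\Big).\]
\end{theorem}
\begin{proof}
Let $\Phi(x)=\ln(1+e^{-x})$ and $\Delta=\eta(r_t^i-\mu/4)$, so that $|\Delta|\le2\eta\le1$. Then
\[\Phi(u_t^i)-\Phi(u_t^{i-1})=\ln\big(1+w_t^i(e^{-\Delta}-1)\big)\le w_t^i(-\Delta+\Delta^2)\le\eta w_t^i(\mu/2-r_t^i).\]
We have $\Phi(u_t^0)\le e^{-u}$ and $u_t^N=-u+\eta\sum_ir_t^i$. On a mistake $\sum_ir_t^i\le0$, so $\Phi(u_t^N)\ge u$. Since $\Phi\ge0$, summing over $i$ and $t$ gives
\begin{equation}\label{eq:potential}
uM_T\le e^{-u}T+\eta\sum_{t\le T}\sum_iw_t^i(\mu/2-r_t^i).
\end{equation}

Let $o_t^i$ indicate an offer. Apply Lemma~\ref{lem:sampling} to the pairs $(t,i)$ in lexicographic order, with $p=w_t^i$, $\xi=(\mu-r_t^i)/2$ and $\zeta=\mu/4$. With probability at least $1-\beta/2$, for all $T$,
\[\sum_{t\le T}\sum_iw_t^i(\mu/2-r_t^i)\le\sum_{t\le T}\sum_io_t^i(\mu-r_t^i)+\frac8\mu\ln\frac2\beta .\]

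The offer to voter $i$ does not use its current prediction, so Lemma~\ref{lem:voter} applies to each voter. The sum on the right is therefore at most $dN(1+\bar Y)$, where $\bar Y$ is the average of the variables $Y$ of the $N$ voters. Each of them satisfies $\E e^{\theta Y/2}\le2$. By convexity $\E e^{\theta\bar Y/2}\le2$ as well, with no need for independence. Thus $\bar Y\le\frac2\theta\ln\frac4\beta$ with probability at least $1-\beta/2$.

Substitute these bounds into \eqref{eq:potential} and divide by $u$. Since $u\ge\ln\frac1\epsilon\ge1$ and $\eta dN/u=128n$, we get
\[M_T\le\epsilon T+128n\Big(1+\frac2\theta\ln\frac4\beta\Big)+\frac12\ln\frac2\beta .\]
The theorem follows from $n=O(s/G)$, $\theta=\Omega(\ell)$, $\ell\ge1$ and $s/(G\ell)\ge\frac23$.
\end{proof}

Take $\beta=\delta$. If $\ln\frac1\delta\le s$, the excess loss is $O(s/G)$. Otherwise $\ell=s$ and $G\ge1$, and it is $O(\ln\frac1\delta)$. Together with Lemma~\ref{lem:edge}, this proves Theorem~\ref{thm:main}(b).

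\subsection{Matching Lower Bounds}\label{sec:lower}

The lower bounds use the two constructions of \citet{BKL15}, with the parameters pushed to the limit that \eqref{eq:wl} allows.

\begin{theorem}\label{thm:lower}
\begin{enumerate}[(i)]
\item A booster with $N$ copies, finite excess loss and positive confidence has error rate $\epsilon\ge\Maj_N(q^*)\ge\frac14(1-4\Gamma^2)^N$.
\item Let $\delta\le\frac14$, $S\ge1$ and $\epsilon\le\frac18$. A booster with error rate $\epsilon$ and confidence above $\half$ has excess loss $\Omega(S/\Gamma)$ and sample complexity $\Omega(S/(\epsilon\Gamma))$, however many copies it uses.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $\mathcal X=\mathbb N$ and $\x_t=t$. The admissible examples are $(\x,f(\x))$, where $f$ is a uniformly random target known to the weak learner. We bound probabilities on average over $f$, so each bound also holds for some fixed $f$.

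(i) Use the $q^*$-coin. Given the past, $y_t$ is uniform, and the booster sees at most $N$ independent noisy copies of it. Majority is the Bayes optimal rule, so the conditional probability of a mistake is at least $\Maj_N(q^*)$. If $\epsilon<\Maj_N(q^*)$, the Azuma--Hoeffding inequality gives $\Pr[M_T\le\epsilon T+B]\to0$ for every fixed $B$.

For the second inequality, let $P_+$ and $P_-$ be the laws of the $N$ answers under the two labels. By Cauchy--Schwarz,
\[\Maj_N(q^*)=\frac12\sum_v\min\{P_+(v),P_-(v)\}\ge\frac14\Big(\sum_v\sqrt{P_+(v)P_-(v)}\Big)^2=\frac14(1-4\Gamma^2)^N .\]

(ii) With the convention $S/0=\infty$, let
\[k_0=\Big\lfloor\max\Big\{S,\ \min\Big\{\frac S{2\gamma},\frac{S^2}{2\ln(1/\delta)}\Big\}\Big\}\Big\rfloor .\]
If $\ln\frac1\delta\le s$, the inner minimum is at least $s/(8G)$. Otherwise $G\ge1$ and $S\ge s/(2G)$. Hence $k_0=\Omega(S/\Gamma)$ by Lemma~\ref{lem:edge}.

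The learner guesses at random until it has been trained $k_0$ times, and is correct afterwards. It suffices to check \eqref{eq:wl} for $n\le k_0$. This is trivial if $k_0\le S$. Otherwise $\gamma n\le S/2$, and the failure probability is at most
\[\Pr[\Bin(n,\half)>n/2+S/2]\le e^{-S^2/(2n)}\le\delta .\]

In the first $k_0$ rounds all answers are independent of the labels. So, for every $T$, we have $M_T\ge\half\min\{T,k_0\}$ with probability at least $\half$. Taking $T=k_0$ shows that the excess loss is at least $(\half-\epsilon)k_0$. Likewise, $M_T\le2\epsilon T$ can hold with probability above $\half$ only if $T\ge k_0/(4\epsilon)$.
\end{proof}

Item (i) completes Theorem~\ref{thm:main}(a). For part (c), suppose that $\Gamma\le\frac13$. Then $1-4\Gamma^2\ge e^{-8\Gamma^2}$, so (i) gives
\[N\ge\frac{1}{8\Gamma^2}\ln\frac1{4\epsilon}=\Omega\Big(\Gamma^{-2}\ln\frac1\epsilon\Big).\]
Also $q^*\ge\frac16$. A coin that errs in all of its first $\lfloor2S\rfloor+1$ training rounds exceeds the bound in \eqref{eq:wl}, so $\delta\ge6^{-(2S+1)}$. Thus $\ln\frac1\delta=O(S)$, and the excess loss in part (b) is $O(S/\Gamma)$. Item (ii) matches it, and Theorem~\ref{thm:main} is proved.

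\section{An Algorithm without Resets}\label{sec:loo}

When $S$ is much larger than $\ln(1/\delta)/\gamma$, the effective edge is close to $\gamma$. In this range, which is the one that \citet{BKL15} emphasize, a simple algorithm improves on Online BBM using only sampling and a majority vote. The new feature is that each copy is weighted according to the errors of all the other copies, and not only of those that precede it.

Let $N$ be odd and $0<\zeta<\gamma$. Put $g=\gamma-\zeta$ and $q=\half-g$, and let $J\sim\Bin(N,q)$. For $0\le j\le N-1$, define
\[W(j)=gN\,\frac{\Pr[J>j,\ J>N/2]-\Maj_N(q)\Pr[J>j]}{(N-j)\,q\,\Pr[J=j]},\]
and set $W(-1)=W(N)=0$. These weights solve a Stein equation, as we verify in Appendix~\ref{app:stein}.

\begin{lemma}\label{lem:stein}
We have $0\le W\le1$, and for $0\le j\le N$,
\[j(1-q)W(j-1)-(N-j)qW(j)=gN\big(\1\{j>N/2\}-\Maj_N(q)\big).\]
\end{lemma}

The algorithm predicts by majority. It passes the example to each copy with probability $W(j)$, where $j$ is the number of \emph{other} copies that erred.

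\begin{theorem}\label{thm:loo}
For each $T$, with probability at least $1-\beta-NT\delta$, this algorithm satisfies
\[M_T\le\Maj_N(\half-g)\,T+\frac Sg+\frac{\ln(1/\beta)}{g\zeta N}.\]
If the weak learner's bound holds for all $n$ simultaneously with probability $1-\delta$, then this bound holds for all $T$ simultaneously with probability at least $1-\beta-N\delta$.
\end{theorem}
\begin{proof}
Let $e_t^i$, $p_t^i$ and $b_t^i$ be the error indicator, the training probability and the training indicator of copy $i$. If $j$ copies err in round $t$, then $\sum_ip_t^i(e_t^i-q)$ is the left side of the identity in Lemma~\ref{lem:stein}. Apply Lemma~\ref{lem:sampling} with $\xi=e_t^i-(\half-\gamma)$. With probability at least $1-\beta$, for all $T$,
\[gN\big(M_T-\Maj_N(q)T\big)=\sum_{t\le T}\sum_ip_t^i(e_t^i-q)\le\sum_i\sum_{t\le T}b_t^i\big(e_t^i-\half+\gamma\big)+\frac{\ln(1/\beta)}\zeta .\]
The training rule is legitimate. Take a union bound over the copies and, for the first claim, over their possible numbers of training rounds. Each inner sum on the right is then at most $S$.
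\end{proof}

For comparison, the bound of \citet[Theorem 2]{BKL15} is $e^{-N\gamma^2/2}T+\tilde O(\sqrt N(S+1/\gamma))$. They note that the $1/\gamma$ term can be dropped for learners that accept importance weights, but the factor $\sqrt N$ remains in that analysis. With $\zeta=\gamma/10$, Hoeffding's inequality turns Theorem~\ref{thm:loo} into
\[M_T\le e^{-1.6N\gamma^2}T+\frac{10S}{9\gamma}+\frac{12\ln(1/\beta)}{N\gamma^2}.\]
Here the excess loss does not grow with $N$.

Theorem~\ref{thm:main} obtains the exact error rate and the optimal excess loss from two different algorithms. We leave open whether, for all parameters, a single booster can come within a factor $1+o(1)$ of the optimal number of copies while keeping the excess loss within a constant factor of optimal.

\appendix

\section{Proof of Lemma~\ref{lem:sampling}}\label{app:sampling}
\begin{proof}
Condition on $p_j$, $\xi_j$ and the earlier terms. Since $e^{-x}\le1-x+x^2$ for $|x|\le1$,
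\[\E e^{-\zeta b_j\xi_j}=1+p_j(e^{-\zeta\xi_j}-1)\le\exp\big(p_j(-\zeta\xi_j+\zeta^2)\big).\]
So $\exp\big(\zeta\sum_j(p_j(\xi_j-\zeta)-b_j\xi_j)\big)$ is a nonnegative supermartingale that starts at $1$. Ville's inequality gives the claim.
\end{proof}

\section{Proof of Lemma~\ref{lem:stein}}\label{app:stein}
\begin{proof}
Write $P_j=\Pr[J=j]$ and $\epsilon_N=\Maj_N(q)=\Pr[J>N/2]$. Let
\[C(j)=\Pr[J>j,\ J>N/2]-\epsilon_N\Pr[J>j],\]
so that $C(-1)=C(N)=0$. We use the relation $(N-j)qP_j=(j+1)(1-q)P_{j+1}$. After multiplication by $P_j/(gN)$, the identity in the lemma becomes
\[C(j-1)-C(j)=P_j\big(\1\{j>N/2\}-\epsilon_N\big),\]
which follows from the definition of $C$.

It remains to bound $W$. For $\frac{N-1}2\le j\le N-1$, we have $C(j)=(1-\epsilon_N)\Pr[J>j]\ge0$. In this range $P_{j+1}/P_j\le q/(1-q)$. Summing a geometric series gives $\Pr[J>j]\le P_{j+1}(1-q)/(2g)$, and therefore
\[0\le W(j)=\frac{gN\,C(j)}{(j+1)(1-q)P_{j+1}}\le\frac N{2(j+1)}\le1.\]

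For $0\le j\le\frac{N-1}2$, we have $C(j)=\epsilon_N\Pr[J\le j]\ge0$. The ratio $\Pr[J\le j]/P_j=\sum_{r=0}^jP_{j-r}/P_j$ is nondecreasing in $j$, because the binomial probabilities are log-concave. The factor $1/(N-j)$ is also nondecreasing. Hence $0\le W(j)\le W(\frac{N-1}2)\le1$.
\end{proof}

\end{document}
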